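\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Sharp Global Wasserstein Gap Bounds for the Linear-Interpolation Surrogate in Gaussian Mixture Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the closed-form surrogate transport cost obtained by interpolating Gaussian means and covariances linearly. Rostami, Laleg-Kirati and Tembine bounded its gap to the squared Wasserstein distance by a cubic term, for covariances that commute and are close to each other. We remove both assumptions and obtain two-sided, dimension-free bounds. For every pair of nondegenerate Gaussians, the gap lies between an explicit expression and $1.7$ times that expression, and $1.7$ cannot be replaced by $1.66$. Up to factors depending only on extreme eigenvalues, the gap equals $\frac1{192}\Tr[(\Sigma_1-\Sigma_0)^4]+\frac1{16}\|\Sigma_0\Sigma_1-\Sigma_1\Sigma_0\|_F^2$, and both coefficients are optimal. It is therefore quartic in commuting directions and quadratic in all others. We also determine the exact worst-case ratio of the two costs for each value of the condition number and displacement at the midpoint. This gives a regime map whose boundary cannot be improved.
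\end{abstract}

\section{Introduction}

Dynamic optimal transport \cite{bb} and flow matching \cite{lipman} both connect two distributions through a solution of the continuity equation. For Gaussian mixture models (GMMs), such a solution can be assembled from flows between individual components and a discrete coupling of the weights \cite{cgt,dd,rapakoulias}. The coupling is computed from a matrix of pairwise costs, for which the natural choice is the Gaussian Wasserstein cost $W_2^2$ \cite{bjl}.

Our starting point is the work of Rostami, Laleg-Kirati and Tembine \cite{rlt}, who use instead the kinetic energy $C$ of an affine flow along the straight segment between two covariances $\Sigma_0,\Sigma_1$. Let $D=\Sigma_1-\Sigma_0$, let $m_0\le M_0$ be the extreme eigenvalues of $\Sigma_0$, and let $\hat\rho=\|\Sigma_0^{-1/2}D\Sigma_0^{-1/2}\|$. Their main result \cite[Thm.~2]{rlt} states that, if $\hat\rho<1$ and the covariances commute, then
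\begin{equation}
|C-W_2^2|\le (B_C+B_W)\|D\|^3,
\label{eq:old}
\end{equation}
where
\[
B_C=\frac{3dM_0}{4m_0^3(1-\hat\rho)},\quad
B_W=\frac{16\sqrt2\,dM_0^6(1+\hat\rho)^{3/2}}{m_0^8(1-\hat\rho)^4}.
\]
We know of no later improvement of \eqref{eq:old}. Components of fitted mixtures need not be close and generically do not commute, so \eqref{eq:old} leaves most pairs uncovered.

Related quantities appear in matrix analysis and quantum information. There, $C$ is a maximal $f$-divergence and $W_2^2$ is a measured one, and Matsumoto \cite{mat1,mat2} relates these two families to quantum Fisher informations. Between the two costs lies the Hellinger divergence $H$ built from the matrix geometric mean. The inequality $H\ge W_2^2$ is known \cite{bgj,cree}, as is the Hessian of $H$ on the diagonal \cite{bgj}. It is also known that the rectified flow map between Gaussians is optimal only for commuting covariances \cite{mena}. Recently, Vuong, Shudo and Osaka \cite{vso} gave sharp comparisons of $W_2^2$ with divergences that are spectral functions of the optimal transport matrix, a class that does not contain $C$. These results give the sign of the gap and its infinitesimal behavior. We determine its size for arbitrary pairs.

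The paper makes four contributions.
\begin{enumerate}
\item We give an explicit expression for the gap that is accurate to a factor $1.7$ regardless of dimension, conditioning and displacement, and we characterize the optimal factor (Theorem~\ref{thm:universal}).
\item We replace \eqref{eq:old} by a global two-sided bound with optimal coefficients (Theorem~\ref{thm:explicit}). Where \eqref{eq:old} applies, our upper bound is smaller by a factor of at least $4344\,(M_0/m_0)^5/\hat\rho$.
\item We find the exact maximum of $C/W_2^2$ for given midpoint conditioning and displacement, with explicit maximizers (Theorem~\ref{thm:worst}).
\item We obtain the exact order of the error under path splitting and transfer the bounds to mixtures (Propositions~\ref{prop:split} and~\ref{prop:mix}).
\end{enumerate}

\paragraph*{Organization of the paper}
Section~II recalls the surrogate and rewrites it around the midpoint. Sections~III--V contain the three theorems. Section~VI treats path splitting and mixtures, Section~VII gives the regime map, and Section~VIII closes with open points. Longer derivations are in the Appendix.

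\paragraph*{Notation}
Covariances lie in the cone $\mathbb S_{++}^d$ of real symmetric positive definite matrices. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the Loewner order. Table~\ref{tab:notation} defines the quantities attached to a pair $(\Sigma_0,\Sigma_1)$.

\begin{table}[t]
\centering
\caption{Quantities attached to a pair of covariances.}
\label{tab:notation}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Definition}\\
\midrule
$D$ & increment $\Sigma_1-\Sigma_0$\\
$S$ & midpoint $(\Sigma_0+\Sigma_1)/2$, eigenvalues $s_1,\dots,s_d$\\
$E$ & whitened half-increment $\frac12S^{-1/2}DS^{-1/2}$\\
$\eta$ & displacement $\|E\|$\\
$\kappa$ & condition number $\lambda_{\max}(S)/\lambda_{\min}(S)$\\
$\Omega$ & commutator $\Sigma_0\Sigma_1-\Sigma_1\Sigma_0=SD-DS$\\
$m_r,M_r$ & extreme eigenvalues of $\Sigma_r$, $r=0,1$\\
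$\Gamma$ & gap $C-W_2^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation and Midpoint Form}

\subsection{The two pairwise costs}

Fix a source component $\mathcal N(\mu_0,\Sigma_0)$ and a target component $\mathcal N(\mu_1,\Sigma_1)$. Method~A of \cite{rlt} follows the path $\mu_t=(1-t)\mu_0+t\mu_1$, $\Sigma_t=\Sigma_0+tD$ with velocity $\dot\mu_t+\frac12D\Sigma_t^{-1}(x-\mu_t)$. Its kinetic energy is
\begin{equation}
C=\|\mu_1-\mu_0\|^2+\frac14\int_0^1\Tr(D\Sigma_t^{-1}D)\,dt .
\label{eq:C}
\end{equation}
Method~B follows the Wasserstein geodesic, whose energy is
\begin{equation}
\begin{aligned}
W_2^2={}&\|\mu_1-\mu_0\|^2+\Tr(\Sigma_0+\Sigma_1)\\
&-2\Tr\big[(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2})^{1/2}\big].
\end{aligned}
\label{eq:W}
\end{equation}
The gap $\Gamma$ does not depend on the means, and a bound $C\le KW_2^2$ with $K\ge1$ survives the addition of the mean term. For a single pair we therefore take $\mu_0=\mu_1$.

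\subsection{Whitening at the midpoint}

By the definitions of $S$ and $E$,
\begin{equation}
\Sigma_t=S^{1/2}\big(I+(2t-1)E\big)S^{1/2}.
\label{eq:mid}
\end{equation}
Positivity of $\Sigma_0$ and $\Sigma_1$ forces $\eta<1$, so this inequality is never a restriction. Conversely, any $S\in\mathbb S_{++}^d$ and symmetric $E$ with $\|E\|<1$ define a pair through \eqref{eq:mid}.

With $\beta_n=\binom{2n}{n}4^{-n}$, define on $(-1,1)$
\begin{equation}
\begin{aligned}
c(x)&=x\artanh x=\sum_{n\ge1}\frac{x^{2n}}{2n-1},\\
f(x)&=2-2\sqrt{1-x^2}=\sum_{n\ge1}\frac{2\beta_n\,x^{2n}}{2n-1},
\end{aligned}
\label{eq:series}
\end{equation}
and put $g=c-f$. The matrix $G=S^{1/2}(I-E^2)^{1/2}S^{1/2}$ satisfies $G\Sigma_0^{-1}G=\Sigma_1$, so it is the geometric mean of the covariances. The Hellinger divergence of \cite{bgj} is
\[
H=\Tr(\Sigma_0+\Sigma_1-2G)=\Tr[Sf(E)].
\]

\begin{lemma}[Midpoint form of the surrogate]
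\label{lem:mid}
We have $C=\Tr[S\,c(E)]$. Moreover, for $|x|<1$,
\begin{equation}
\frac{x^4}{12}\le g(x)\le\frac{x^4}{12(1-x^2)^{3/2}}.
\label{eq:g}
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:mid}.
\end{proof}

\section{What Determines the Size of the Gap?}

Working in an orthonormal eigenbasis of $S$, define
\begin{equation}
J=\Tr[S\,g(E)],\qquad
N=\sum_{k,l}\frac{\Omega_{kl}^2}{8s_ks_l(s_k+s_l)}.
\label{eq:JN}
\end{equation}
The term $J$ measures displacement and $N$ measures noncommutativity. By Lemma~\ref{lem:mid},
\begin{equation}
\Gamma=J+(H-W_2^2).
\label{eq:split}
\end{equation}
We will show that $H-W_2^2$ and $N$ are the optimal values of one estimation problem under two different losses.

Let $Z$ be symmetric with $\|Z\|<1$. Choose orthonormal eigenpairs $(z_k,v_k)$ of $Z$ and $(e_l,w_l)$ of $E$, and set $p_{kl}=(v_k^\top S^{1/2}w_l)^2$. For differentiable $h$, consider the Bregman loss
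\[
\mathcal B_h(Z)=\sum_{k,l}p_{kl}\big[h(e_l)-h(z_k)-h'(z_k)(e_l-z_k)\big].
\]
The weights $p_{kl}$ arise from Matsumoto's reverse test \cite{mat1} followed by a measurement. For $q(x)=x^2$, minimizing $\mathcal B_q$ is Personick's least-squares problem \cite{personick}, whose solution by a Lyapunov equation is classical.

\begin{lemma}[Bregman representation]
\label{lem:breg}
Let $L$ be the symmetric solution of $SL+LS=D$.
\begin{enumerate}
\item We have $\|L\|\le\eta$ and
\[
H-W_2^2=\min_Z\mathcal B_f(Z),\quad N=\min_Z\mathcal B_q(Z)=\mathcal B_q(L).
\]
\item There are weights $p_k>0$ and random variables $\xi_k$ with values in the spectrum of $E$ such that, for every function $h$,
\begin{equation}
\begin{aligned}
\Tr[S\,h(E)]&=\textstyle\sum_kp_k\,\mathbb E h(\xi_k),\\
\Tr[S\,h(L)]&=\textstyle\sum_kp_k\,h(\mathbb E\xi_k).
\end{aligned}
\label{eq:mart}
\end{equation}
\item We have $N=\sum_kp_k\Var\xi_k$ and $W_2^2\ge\Tr[Sf(L)]$.
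\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:breg}.
\end{proof}

This reduces the matrix problem to a scalar one. Let
\begin{equation}
\alpha_\star=\sup_\xi\frac{\mathbb E c(\xi)-f(\mathbb E\xi)}{\mathbb E g(\xi)+\Var\xi},
\label{eq:alpha}
\end{equation}
where $\xi$ takes finitely many values in $(-1,1)$ and is not almost surely zero.

\begin{theorem}[The gap up to a universal factor]
\label{thm:universal}
For every $d$ and all $\Sigma_0,\Sigma_1\in\mathbb S_{++}^d$,
\begin{align}
J+N\le\Gamma&\le\alpha_\star(J+N),\label{eq:univ}\\
\Gamma&\le J+(1-\eta^2)^{-3/2}N.\label{eq:local}
\end{align}
No smaller constant can replace $\alpha_\star$ in \eqref{eq:univ}, and
\[
1.66<\alpha_\star\le1.7 .
\]
\end{theorem}

\begin{proof}
Since $f''(x)=2(1-x^2)^{-3/2}\ge q''(x)$, Taylor's theorem gives $\mathcal B_f(Z)\ge\mathcal B_q(Z)\ge N$ for every $Z$. The spectra of $L$ and $E$ lie in $[-\eta,\eta]$, so it also gives $\mathcal B_f(L)\le(1-\eta^2)^{-3/2}\mathcal B_q(L)$. By Lemma~\ref{lem:breg},
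\[
N\le H-W_2^2\le(1-\eta^2)^{-3/2}N .
\]
With \eqref{eq:split}, this proves \eqref{eq:local} and the lower bound in \eqref{eq:univ}. For the upper bound, parts 2) and 3) of the lemma give
\begin{align*}
\Gamma&\le\sum_kp_k\big[\mathbb E c(\xi_k)-f(\mathbb E\xi_k)\big]\\
&\le\alpha_\star\sum_kp_k\big[\mathbb E g(\xi_k)+\Var\xi_k\big]=\alpha_\star(J+N).
\end{align*}
Appendix~\ref{app:alpha} proves the optimality of $\alpha_\star$ and its numerical bounds.
\end{proof}

\begin{remark}
By \eqref{eq:univ} and \eqref{eq:local}, $\Gamma=(1+O(\eta^2))(J+N)$ as $\eta\to0$, uniformly in dimension and conditioning. In particular, the constant $1$ in the lower bound is optimal.
\end{remark}

\section{Explicit Quartic and Commutator Gap Bound}

The next result is the direct replacement for \eqref{eq:old}. Set
\begin{align*}
m&=\lambda_{\min}(\Sigma_0\Sigma_1)^{1/2}\ge\sqrt{m_0m_1},\\
M&=\lambda_{\max}(S)\le(M_0+M_1)/2 .
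\end{align*}

\begin{theorem}[Global two-sided gap bound]
\label{thm:explicit}
For every $d$ and all $\Sigma_0,\Sigma_1\in\mathbb S_{++}^d$,
\begin{equation}
\frac{P}{M^3}\le C-W_2^2\le\frac{P}{m^3},\quad
P=\frac{\Tr(D^4)}{192}+\frac{\|\Omega\|_F^2}{16}.
\label{eq:main}
\end{equation}
For $d\ge2$, neither coefficient in $P$ can be raised in the lower bound or lowered in the upper bound.
\end{theorem}

\begin{proof}
We estimate the two terms of \eqref{eq:split} separately. Appendix~\ref{app:explicit} shows that
\begin{gather}
\frac{\Tr(D^4)}{192M^3}\le J\le\frac{\Tr(D^4)}{192m^3},\label{eq:Jb}\\
\frac{\|\Omega\|_F^2}{16M^3}\le H-W_2^2\le\frac{\|\Omega\|_F^2}{16m^3}.\label{eq:Hb}
\end{gather}
Their sum is \eqref{eq:main}.

If $\Sigma_0\ne\Sigma_1$ both tend to $I$, then $m,M\to1$, so $\Gamma/P\to1$. Commuting pairs then show that $1/192$ is optimal. For $1/16$, take $\Sigma_0=\diag(1+\delta,1,\dots,1)$ and let $D_{12}=D_{21}=\delta^2$ be the only nonzero entries of $D$. Then $\|\Omega\|_F^2=2\delta^6$ dominates $\Tr(D^4)=2\delta^8$ as $\delta\to0$.
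\end{proof}

Along $\Sigma_1=\Sigma_0+tY$ with $Y\ne0$ symmetric and $t\to0$, the gap thus has exact order $t^4$ if $Y$ commutes with $\Sigma_0$, and exact order $t^2$ otherwise. The cubic order in \eqref{eq:old} is not sharp in the first case, and no cubic bound holds in the second.

\begin{remark}[Comparison with \eqref{eq:old}]
If $\hat\rho<1$, then $m_1\ge(1-\hat\rho)m_0$, and \eqref{eq:main} gives
\[
0\le C-W_2^2\le\frac{\Tr(D^4)+12\|\Omega\|_F^2}{192\,m_0^3(1-\hat\rho)^{3/2}}.
\]
Suppose also that $\Omega=0$. Since $\Tr(D^4)\le d\hat\rho M_0\|D\|^3$ and $192\cdot16\sqrt2>4344$, the right side is at most $\frac{\hat\rho}{4344}(m_0/M_0)^5B_W\|D\|^3$.
\end{remark}

\section{Exact Worst-Case Accuracy}

We now ask how large the error can be when only $\kappa$ and $\eta$ are known. Both are controlled by the endpoints: $\kappa\le\max_rM_r/m_r$, and $(1+\eta)/(1-\eta)$ is the least $R$ with $R^{-1}\Sigma_0\preceq\Sigma_1\preceq R\Sigma_0$. Define
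\[
\theta=\frac{2\sqrt\kappa}{1+\kappa},\qquad
\Psi(\kappa,\eta)=\frac{\eta\artanh\eta}{2-2\sqrt{1-\theta^2\eta^2}}.
\]

\begin{theorem}[Worst-case ratio and gap]
\label{thm:worst}
Let $\Sigma_0\ne\Sigma_1$ belong to $\mathbb S_{++}^d$.
\begin{enumerate}
\item We have $W_2^2\ge\Tr[Sf(\theta E)]$. Consequently,
\begin{align}
C&\le\Psi(\kappa,\eta)\,W_2^2,\label{eq:ratio}\\
\Gamma&\le\big(c(\eta)-f(\theta\eta)\big)\Tr S.\label{eq:abs}
\end{align}
\item For every $\kappa\ge1$ and $\eta\in(0,1)$, equality holds in \eqref{eq:ratio} and \eqref{eq:abs} for
\begin{equation}
S=\begin{pmatrix}\kappa&0\\0&1\end{pmatrix},\qquad
E=\begin{pmatrix}0&\eta\\\eta&0\end{pmatrix}.
\label{eq:extremal}
\end{equation}
Equality in \eqref{eq:ratio} is attained in every dimension $d\ge2$.
\item If both spectra lie in $[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+$, then
\[
C\le\frac{(\lambda_-+\lambda_+)^2}{4\lambda_-\lambda_+}\,W_2^2,
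\]
and this constant is optimal for $d\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The main step writes $\theta E$ as a matrix convex combination of $L$, $-L$ and $0$. Appendix~\ref{app:worst} contains the full argument.
\end{proof}

\section{Path Splitting and Mixture Costs}

In \cite[Sec.~V]{rlt}, the path is cut into $n$ equal segments and \eqref{eq:old} is applied to each one. For commuting covariances this bounds the sum of the segment gaps by $O(n^{-2})$. Theorem~\ref{thm:explicit} gives the true order, which is $n^{-3}$ in the commuting case and $n^{-1}$ otherwise.

\begin{proposition}[Error under subdivision]
\label{prop:split}
Let both spectra lie in $[\lambda_-,\lambda_+]\subset(0,\infty)$, and let $\Gamma_k$ be the gap of the pair $(\Sigma_{k/n},\Sigma_{(k+1)/n})$. For every $n\ge1$,
\[
\frac{P_n}{\lambda_+^3}\le n\sum_{k=0}^{n-1}\Gamma_k\le\frac{P_n}{\lambda_-^3},\quad
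P_n=\frac{\Tr(D^4)}{192n^2}+\frac{\|\Omega\|_F^2}{16}.
\]
\end{proposition}

\begin{proof}
Each segment has increment $D/n$, commutator $\Omega/n$ and spectra in $[\lambda_-,\lambda_+]$. Apply \eqref{eq:main} and sum.
\end{proof}

Each segment is traversed in time $1/n$, so $n\sum_k\Gamma_k$ is the excess energy of Method~A over the piecewise geodesic through the same points. For noncommuting covariances, this excess stays bounded away from zero however fine the subdivision.

Now consider two GMMs with weight vectors $a$ and $b$. Let $\mathbf C,\mathbf W,\mathbf J,\mathbf N$ be the matrices of $C,W_2^2,J,N$ over all component pairs, with arbitrary means. For $\varepsilon\ge0$ put
\[
\mathrm{OT}_\varepsilon(\mathbf C)=\min_\pi\ \langle\pi,\mathbf C\rangle+\varepsilon\sum_{i,j}\pi_{ij}(\log\pi_{ij}-1),
\]
where $\pi$ ranges over the couplings of $a$ and $b$.

\begin{proposition}[Mixture-level gap]
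\label{prop:mix}
If $\pi^{\rm A}$ and $\pi^{\rm B}$ are minimizers for $\mathbf C$ and $\mathbf W$, then
\begin{align*}
\langle\pi^{\rm A},\mathbf J+\mathbf N\rangle
&\le\mathrm{OT}_\varepsilon(\mathbf C)-\mathrm{OT}_\varepsilon(\mathbf W)\\
&\le1.7\,\langle\pi^{\rm B},\mathbf J+\mathbf N\rangle .
\end{align*}
\end{proposition}

\begin{proof}
Use each minimizer as a competitor in the other problem. The difference then lies between $\langle\pi^{\rm A},\mathbf C-\mathbf W\rangle$ and $\langle\pi^{\rm B},\mathbf C-\mathbf W\rangle$. Apply \eqref{eq:univ} entrywise.
\end{proof}

\section{A Sharp Regime Map}

Let $d\ge2$. By Theorem~\ref{thm:worst}, Method~A has relative error at most $\tau$ on all pairs with parameters $(\kappa,\eta)$ if and only if $\Psi(\kappa,\eta)\le1+\tau$. Table~\ref{tab:psi} lists values of $\Psi$. Its last three columns correspond to covariances within a factor $2$, $4$ and $9$ of each other.

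\begin{table}[t]
\centering
\caption{Maximum of $C/W_2^2$, from the formula for $\Psi$.}
\label{tab:psi}
\begin{tabular}{lcccc}
\toprule
 & $\eta\to0$ & $\eta=1/3$ & $\eta=3/5$ & $\eta=4/5$\\
\midrule
$\kappa=1$ & 1.00 & 1.01 & 1.04 & 1.10\\
$\kappa=2$ & 1.13 & 1.14 & 1.19 & 1.28\\
$\kappa=4$ & 1.56 & 1.60 & 1.69 & 1.90\\
$\kappa=9$ & 2.78 & 2.86 & 3.10 & 3.58\\
\bottomrule
\end{tabular}
\end{table}

Locality is neither necessary nor sufficient for a small relative error. With an isotropic midpoint, a ninefold change of covariance produces an error below $10\%$. With $\kappa=9$, arbitrarily small changes can produce an error above $170\%$. For an individual pair, \eqref{eq:main} certifies $\Gamma\le P/(m_0m_1)^{3/2}$ from matrix products and one eigenvalue per component.

\section{Conclusion}

The gap between the surrogate and the Wasserstein cost is, within a factor $1.7$, the sum of a quartic displacement term and a quadratic commutator term. Neither locality nor commutativity is needed, and the worst case is attained by explicit $2\times2$ pairs. Our results compare costs. Sharp estimates for the distance between the couplings $\pi^{\rm A}$ and $\pi^{\rm B}$, and between the resulting mixture velocity fields, are left open.

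\appendix

\subsection{Proof of Lemma~\ref{lem:mid}}
\label{app:mid}

By \eqref{eq:mid} and $D=2S^{1/2}ES^{1/2}$,
\[
\tfrac14\Tr(D\Sigma_t^{-1}D)=\Tr\big[SE^2(I+(2t-1)E)^{-1}\big].
\]
Since $\int_0^1x^2(1+(2t-1)x)^{-1}dt=c(x)$, the formula for $C$ follows.

The coefficient of $x^{2n}$ in $g$ is $g_n=(1-2\beta_n)/(2n-1)$. It is nonnegative because $\beta_n$ decreases from $\beta_1=1/2$. We have $g_1=0$, $g_2=1/12$, $g_3=3/40$, $g_4=29/448$, and $g_n\le1/9$ for $n\ge5$. This gives the lower bound in \eqref{eq:g} and shows that $12g_n\le3/2$ for $n\ge3$. The coefficients of $(1-x^2)^{-3/2}$ in powers of $x^2$ are $1,3/2,15/8,\dots$ and increase. Termwise comparison gives the upper bound.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:breg}}
\label{app:breg}

For any functions $\varphi,\psi$, the definition of $p_{kl}$ gives
\begin{equation}
\sum_{k,l}p_{kl}\varphi(z_k)\psi(e_l)=\Tr\big[\varphi(Z)S^{1/2}\psi(E)S^{1/2}\big].
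\label{eq:joint}
\end{equation}
Hence
\begin{equation}
\begin{aligned}
\mathcal B_h(Z)={}&\Tr[S\,h(E)]-\Tr\big[S\big(h(Z)-Zh'(Z)\big)\big]\\
&-\tfrac12\Tr[D\,h'(Z)].
\end{aligned}
\label{eq:Bh}
\end{equation}

\subsubsection{The loss $f$}
We use the standard variational formula for the last term of \eqref{eq:W} (see \cite{bjl}), whose proof is short. Let $R=(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2})^{1/2}$. For $T\in\mathbb S_{++}^d$ and $Y=\Sigma_0^{1/2}T\Sigma_0^{1/2}$,
\[
\Tr(\Sigma_0T+\Sigma_1T^{-1})=2\Tr R+\|Y^{1/2}-RY^{-1/2}\|_F^2,
\]
and the last term vanishes at $Y=R$. Therefore
\[
W_2^2=\max_T\Tr\big[S(2I-T-T^{-1})+\tfrac12D(T-T^{-1})\big].
\]
The map $Z\mapsto T=(I+Z)^{1/2}(I-Z)^{-1/2}$ is a bijection from the symmetric matrices of norm less than $1$ onto $\mathbb S_{++}^d$. It satisfies
\[
T-T^{-1}=f'(Z),\quad 2I-T-T^{-1}=f(Z)-Zf'(Z).
\]
By \eqref{eq:Bh}, $W_2^2=\max_Z(H-\mathcal B_f(Z))$.

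\subsubsection{The variables $\xi_k$}
Take the eigenpairs $(z_k,v_k)$ of $L$ and form $p_{kl}$ as before. Put $p_k=\sum_lp_{kl}=v_k^\top Sv_k>0$, and let $\xi_k$ equal $e_l$ with probability $p_{kl}/p_k$. Then
\[
p_k\,\mathbb E\xi_k=\tfrac12v_k^\top Dv_k=\tfrac12v_k^\top(SL+LS)v_k=p_kz_k .
\]
Thus $z_k=\mathbb E\xi_k$, which gives $\|L\|\le\eta$. Equation \eqref{eq:joint} now yields \eqref{eq:mart}. The linear terms in $\mathcal B_h(L)$ cancel, so
\begin{equation}
\mathcal B_h(L)=\Tr[S\,h(E)]-\Tr[S\,h(L)].
\label{eq:BL}
\end{equation}
For $h=f$, the inequality $H-W_2^2\le\mathcal B_f(L)$ becomes $W_2^2\ge\Tr[Sf(L)]$.

\subsubsection{The loss $q$}
By \eqref{eq:Bh} and $D=SL+LS$,
\[
\mathcal B_q(Z)=\Tr(SE^2)-\Tr(SL^2)+\Tr[S(Z-L)^2],
\]
so $L$ is the minimizer. In an eigenbasis of $S$ we have $L_{kl}=D_{kl}/(s_k+s_l)$, and symmetrizing in $k,l$ gives
\begin{equation}
\begin{aligned}
\Tr(SE^2)&=\sum_{k,l}\frac{(s_k+s_l)D_{kl}^2}{8s_ks_l},\\
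\Tr(SL^2)&=\sum_{k,l}\frac{D_{kl}^2}{2(s_k+s_l)}.
\end{aligned}
\label{eq:quad}
\end{equation}
Since $\Omega_{kl}=(s_k-s_l)D_{kl}$, the difference is $N$. Finally, \eqref{eq:BL} and \eqref{eq:mart} give $N=\sum_kp_k\Var\xi_k$.
\hfill$\square$

\subsection{The constant $\alpha_\star$}
\label{app:alpha}

\subsubsection{Optimality}
Let $\xi$ take the values $x_1,\dots,x_d$ with probabilities $u_1^2,\dots,u_d^2$, where $u$ is a unit vector. Set $E=\diag(x_1,\dots,x_d)$ and $S=uu^\top+\delta I$, and let $\delta\downarrow0$. Then $C\to\mathbb E c(\xi)$ and $J\to\mathbb E g(\xi)$. The covariances tend to $(1\mp\mathbb E\xi)uu^\top$, so $W_2^2\to f(\mathbb E\xi)$ by continuity of \eqref{eq:W}. In an eigenbasis of $S$ whose first vector is $u$,
\[
N=\sum_{k,l}\frac{(s_k-s_l)^2E_{kl}^2}{2(s_k+s_l)}
=\frac{\|Eu\|^2-(u^\top Eu)^2}{1+2\delta},
\]
which tends to $\Var\xi$. Hence $\Gamma/(J+N)$ tends to the quotient in \eqref{eq:alpha}.

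\subsubsection{Lower bound}
Let $\xi$ equal $12/13$ with probability $2/5$ and $5/13$ otherwise. Then $\mathbb E\xi=3/5$, $f(3/5)=2/5$, $\mathbb E f(\xi)=38/65$, $\Var\xi=294/4225$, and
\[
\mathbb E c(\xi)=\tfrac{24}{65}\log5+\tfrac3{13}\log\tfrac32=0.68782\ldots
\]
The quotient exceeds $0.2878/0.1729>1.66$.

\subsubsection{Upper bound}
Put $\ell(x)=1.7x^2-f(x)$. The claim $\alpha_\star\le1.7$ is equivalent to
\[
\ell(\mathbb E\xi)\le\mathbb E[\ell(\xi)+0.7g(\xi)]\quad\text{for all }\xi.
\]
By Jensen's inequality, it suffices to find a convex $\varphi$ with $\ell\le\varphi\le\ell+0.7g$. We take
\[
\varphi(x)=\max\{\ell(x),\ 0.54|x|-0.112\}.
\]
On $[0,1)$, the function $\ell''$ decreases strictly and vanishes at a point $x_*\in(0,3/5)$. The line $0.54x-0.112$ is tangent to $\ell$ at $3/5$. It therefore lies above $\ell$ on $[x_*,1)$, strictly so at $x_*$. Thus $\varphi$ is affine on a neighborhood of $[x_*,1)$, and likewise on a neighborhood of $(-1,-x_*]$. On $[-x_*,x_*]$ it is a maximum of convex functions. Hence $\varphi$ is convex.

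Since $g\ge0$ and $\ell,g,\varphi$ are even, it remains to show that
\[
r(x)=1.7\big(x^2-f(x)\big)+0.7c(x)-0.54x+0.112
\]
is nonnegative on $[0,1)$. With $y=(1-x^2)^{-1/2}$,
\begin{align*}
r'(x)&=3.4x(1-y)+0.7(\artanh x+xy^2)-0.54,\\
r''(x)&=3.4-3.4y^3+1.4y^4 .
\end{align*}
For $y\ge1$, the last polynomial first decreases and then increases. It is positive at $y=17/15$, negative at $y=2$ and positive at $y=13/5$. So there are $8/17<x_1<x_2<12/13$ such that $r$ is convex on $[0,x_1]$, concave on $[x_1,x_2]$ and convex on $[x_2,1)$. The following values have errors below $10^{-4}$:
\[
\begin{array}{ccccr}
x&y&\artanh x&r(x)&r'(x)\\\hline
5/13&13/12&\log(3/2)&0.0034&-0.0492\\
8/17&17/15&\log(5/3)&0.0026&0.0274\\
12/13&13/5&\log5&0.0097&-0.0669
\end{array}
\]
The tangent to $r$ at $5/13$ is positive on $[0,0.42]$, and the tangent at $8/17$ is positive on $[0.42,1]$. By convexity, $r>0$ on $[0,x_1]$. The tangent at $12/13$ is positive on $[0,1]$, so $r>0$ on $[x_2,1)$. Concavity then gives $r>0$ on $[x_1,x_2]$.
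\hfill$\square$

\subsection{Derivation of \eqref{eq:Jb} and \eqref{eq:Hb}}
\label{app:explicit}

\subsubsection{The commutator term}
Since $s_k\le M$, Theorem~\ref{thm:universal} gives $H-W_2^2\ge N\ge\|\Omega\|_F^2/(16M^3)$.

For the upper bound, let $U=\log(G^{-1/2}\Sigma_1G^{-1/2})$. From $G\Sigma_0^{-1}G=\Sigma_1$ we get
\begin{equation}
\Sigma_0=G^{1/2}e^{-U}G^{1/2},\qquad\Sigma_1=G^{1/2}e^{U}G^{1/2}.
\label{eq:U}
\end{equation}
The matrix $X=e^{U/2}Ge^{-U/2}$ has the same eigenvalues $\gamma_k$ as $G$. Both $X^\top X$ and $\Sigma_0\Sigma_1$ are similar to $e^{-U}Ge^UG$, so the singular values of $X$ are $\sigma_k=\lambda_k(\Sigma_0\Sigma_1)^{1/2}$. Consequently $\min_k\sigma_k=m$ and
\[
H-W_2^2=2\sum_k(\sigma_k-\gamma_k).
\]
Weyl's majorant theorem \cite[Ch.~II]{bhatia} states that, for an invertible matrix, the logarithms of the moduli of the eigenvalues are majorized by the logarithms of the singular values. In particular $G\succeq mI$, and $\sum_k\psi(\log\gamma_k)\le\sum_k\psi(\log\sigma_k)$ for every convex $\psi$ on $[\log m,\infty)$. The function $\psi(t)=e^{2t}/(4m)-e^t$ is convex there. Hence
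\[
H-W_2^2\le\frac{\|X\|_F^2-\|G\|_F^2}{2m}.
\]
Choose an orthonormal basis in which $U=\diag(\nu_k)$. By \eqref{eq:U}, the entries of $G^{-1/2}\Omega G^{-1/2}$ are $-2G_{kl}\sinh(\nu_k-\nu_l)$. Using $\cosh t-1\le\frac12\sinh^2t$, we obtain
\begin{align*}
\|X\|_F^2-\|G\|_F^2&=\sum_{k,l}G_{kl}^2\big(\cosh(\nu_k-\nu_l)-1\big)\\
&\le\tfrac18\|G^{-1/2}\Omega G^{-1/2}\|_F^2\le\frac{\|\Omega\|_F^2}{8m^2}.
\end{align*}
This proves \eqref{eq:Hb}.

\subsubsection{The quartic term}
For $R\in\mathbb S_{++}^d$, put $Y_R=DR^{-1}D$ and $Q(R)=\Tr(Y_RR^{-1}Y_R)$. Substituting $D=2S^{1/2}ES^{1/2}$ gives
\begin{align*}
Q(S)&=16\Tr(SE^4),\\
Q(G)&=16\Tr\big[SE^4(I-E^2)^{-3/2}\big].
\end{align*}
By \eqref{eq:g}, $Q(S)\le192J\le Q(G)$. Recall that $0\preceq Y\preceq Y'$ implies $\Tr(Y^2)\le\Tr(Y'^2)$. From $G\succeq mI$ we get $Y_G\preceq D^2/m$, and so
\[
Q(G)\le m^{-1}\Tr(Y_G^2)\le m^{-3}\Tr(D^4).
\]
In the same way, $S\preceq MI$ gives $Q(S)\ge M^{-3}\Tr(D^4)$. This proves \eqref{eq:Jb}.
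\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:worst}}
\label{app:worst}

\subsubsection{The bounds}
We use Jensen's operator inequality \cite{hp}: if $h$ is operator convex on an interval containing the spectra of symmetric matrices $Z_i$, and $\sum_iV_i^\top V_i=I$, then
\[
h\Big(\sum_iV_i^\top Z_iV_i\Big)\preceq\sum_iV_i^\top h(Z_i)V_i .
\]
The function $f$ is operator convex on $(-1,1)$, because $1-x^2$ is operator concave and the square root is operator monotone and operator concave.

Multiplying both covariances by a positive scalar leaves $E$, $L$ and $\kappa$ unchanged and scales both costs. We may thus assume that the spectrum of $S$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Set
\[
V_\pm=\tfrac12\sqrt\theta\,\big(S^{1/2}\pm S^{-1/2}\big).
\]
Then $V_+^2+V_-^2=\frac\theta2(S+S^{-1})\preceq I$, and
\[
V_+LV_+-V_-LV_-=\tfrac\theta2S^{-1/2}(SL+LS)S^{-1/2}=\theta E .
\]
Apply Jensen's inequality to $L,-L,0$ with weights $V_+$, $V_-$ and $(I-V_+^2-V_-^2)^{1/2}$. Since $f$ is even and $f(0)=0$,
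\[
f(\theta E)\preceq V_+f(L)V_++V_-f(L)V_- .
\]
The matrices $V_\pm$ commute with $S$, and $f(L)\succeq0$. Therefore
\[
\Tr[Sf(\theta E)]\le\Tr[S(V_+^2+V_-^2)f(L)]\le\Tr[Sf(L)],
\]
which is at most $W_2^2$ by Lemma~\ref{lem:breg}.

Write $c(x)=\sum c_nx^{2n}$ and $f(\theta x)=\sum f_nx^{2n}$. By \eqref{eq:series}, the ratio $f_n/c_n=2\beta_n\theta^{2n}$ is at most $1$ and decreases in $n$. The first property shows that $c(x)-f(\theta x)$ increases with $|x|$, which gives \eqref{eq:abs}. The second shows that $c(x)/f(\theta x)$ increases with $|x|$, since its derivative in $t=x^2$ has numerator
\[
\sum_{k<n}(n-k)(c_nf_k-c_kf_n)\,t^{n+k-1}\ge0 .
\]
Hence $c(E)\preceq\Psi(\kappa,\eta)f(\theta E)$, which gives \eqref{eq:ratio}.

\subsubsection{Equality}
For \eqref{eq:extremal}, $E^2=\eta^2I$, so $C=(1+\kappa)c(\eta)$. Also $\Tr(\Sigma_0\Sigma_1)=\kappa^2+1-2\kappa\eta^2$ and $\det\Sigma_0=\det\Sigma_1=\kappa(1-\eta^2)$. Every $Y\in\mathbb S_{++}^2$ satisfies $(\Tr Y^{1/2})^2=\Tr Y+2\sqrt{\det Y}$. Thus
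\[
W_2^2=2(1+\kappa)-2\sqrt{(1+\kappa)^2-4\kappa\eta^2}=(1+\kappa)f(\theta\eta).
\]
Appending an identity block to both covariances changes none of $C$, $W_2^2$, $\kappa$ and $\eta$.

\subsubsection{Spectra in an interval}
As in the usual proof of the Kantorovich inequality, convexity of $1/x$ gives $\lambda_-\lambda_+\Sigma_t^{-1}\preceq(\lambda_-+\lambda_+)I-\Sigma_t$. Integrate this in \eqref{eq:C}, work in an eigenbasis of $S$, and put $\bar s_{kl}=(s_k+s_l)/2$. Then
\begin{align*}
C&\le\sum_{k,l}\frac{(\lambda_-+\lambda_+-\bar s_{kl})D_{kl}^2}{4\lambda_-\lambda_+}\\
&\le\frac{(\lambda_-+\lambda_+)^2}{4\lambda_-\lambda_+}\sum_{k,l}\frac{D_{kl}^2}{4\bar s_{kl}}.
\end{align*}
By \eqref{eq:quad}, the last sum is $\Tr(SL^2)\le\Tr[Sf(L)]\le W_2^2$.

For optimality, fix $\kappa<\lambda_+/\lambda_-$. For small $\eta$, a rescaling of the extremal pair has spectra in $[\lambda_-,\lambda_+]$. Its ratio $\Psi(\kappa,\eta)$ tends to $(1+\kappa)^2/(4\kappa)$ as $\eta\to0$. Now let $\kappa\uparrow\lambda_+/\lambda_-$.
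\hfill$\square$

\end{document}
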